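# Exact deviation constants for the empirical star algorithm and for sparse aggregation with random design

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note determines leading constants for model selection aggregation with random design. For least squares with outputs and $d$ reference functions in $[-1,1]$, the empirical star algorithm has excess risk at most $72\log(4d^{4/3}\varepsilon^{-1})/n$ with probability at least $1-\varepsilon$, and the constant 72 cannot be lowered. A new rule averaging two reference functions achieves $24\log(2d^2\varepsilon^{-1})/n$, and 24 is optimal for convex combinations of two functions. For combinations of a fixed number $k$ of functions, $2\le k<d$, we find the minimax deviation to first order when $1\ll\log(d/\varepsilon)\ll n$, $\varepsilon\le1/2$, and either $\varepsilon\le1/d$ or $\log(1/\varepsilon)=o(\log d)$. Exact constants are also obtained for the bounded logistic loss and for power losses of exponent in $(1,2]$. The upper bound for the new rule covers every bounded exp-concave loss.

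## 1. Context

Consider $d\ge2$ measurable functions $g_1,\dots,g_d:\mathcal X\to[-1,1]$ and a measurable loss $\ell:\mathcal Y\times[-1,1]\to\mathbb R$. The data are $n$ independent copies $Z_i=(X_i,Y_i)$ of a pair $Z=(X,Y)$ whose law $P$ is arbitrary and unknown. Write

$$R(g)=\mathbb E\,\ell[Y,g(X)],\qquad r(g)=\frac1n\sum_{i=1}^n\ell[Y_i,g(X_i)],\qquad g^*\in\operatorname*{argmin}_{g\in\{g_1,\dots,g_d\}}R(g).$$

An estimator $\hat g$ is *$k$-sparse* if it is a convex combination of at most $k$ of the $g_j$. We look for the smallest bound on $R(\hat g)-R(g^*)$ that holds with probability $1-\varepsilon$.

Let $\ell_y=\ell(y,\cdot)$. Two assumptions will be used.

**(A)** There are $K>0$ and $c\in\mathbb R$ such that $\ell=c+\frac K2v^2$, where each $v(y,\cdot)$ is convex with values in $[0,1]$.

**(B)** The functions $\ell_y$ are Lipschitz and strongly convex, with constants independent of $y$.

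Every $\eta$-exp-concave loss with values in $[0,M]$ satisfies (A) with $K=\eta^{-1}+2M$ and $c=-1/(2\eta)$. Indeed, $x\mapsto\sqrt{1/2-\log x}$ is convex and decreasing on $(0,1]$.

We call (A) *tight* if $K$ is the supremum of $(\ell_y')^2/\ell_y''$ over $y$ and over the points of $(-1,1)$ where $\ell_y''$ exists and is positive. The following losses satisfy (B) and a tight (A).

| Loss $\ell(y,y')$ | Outputs | $K$ |
|---|---|---|
| $(y-y')^2$ | $[-1,1]$ | $8$ |
| $\lvert y-y'\rvert^\kappa$, $1<\kappa<2$ | $[-1,1]$ | $\kappa2^\kappa/(\kappa-1)$ |
| $\log(1+e^{-byy'})$, $b>0$ | $\{-1,1\}$ | $e^b$ |

For least squares, take $v=|y-y'|/2$. For the other two, put $M=\sup\ell$ and $c=M-K/2$. Convexity of $v$ then follows from $(\ell_y')^2/\ell_y''\le K-2(M-\ell_y)$. The left side is $\kappa\ell_y/(\kappa-1)$ or $e^{\ell_y}-1$, hence convex in $\ell_y$. There is equality at $\ell_y=M$. At the smallest value of the loss, the inequality reads $\kappa\le2$ or $e^{-b}\le e^b-2b$, respectively.

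For least squares, Audibert [1, 2] proved that his 2-sparse star algorithm achieves $200\log[3d(d-1)\varepsilon^{-1}]/n$. Further analyses of this algorithm and other sparse rules are given in [5, 9, 12, 15, 17]; see [11] for a recent account. They give the optimal order without identifying the optimal constant. The smallest explicit bound that we know for this problem is $[16\log d+64\log(\varepsilon^{-1})]/n$, due to van der Hoeven, Zhivotovskiy and Cesa-Bianchi [10, Theorem 1 and Proposition 1]. Their estimator mixes all $d$ functions.

## 2. The two algorithms

The *empirical star algorithm* [1] first picks a minimizer $\hat g^{(\rm erm)}$ of $r$ in $\{g_1,\dots,g_d\}$. It returns a minimizer $\hat g^{(\rm star)}$ of $r$ over the union of the segments $[\hat g^{(\rm erm)},g_j]$, $j=1,\dots,d$.

The *product rule* is defined under (A), for an integer $k\ge2$ and a real $s\in[1,k]$. Put

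$$\gamma=\frac{(k-1)s}{k(1+s)},\qquad V_j(Z)=v[Y,g_j(X)],\qquad t_j=\sqrt{1-\gamma+\gamma V_j^2}.$$

Choose

$$\hat T=(\hat\jmath_1,\dots,\hat\jmath_k)\in\operatorname*{argmin}_{(j_1,\dots,j_k)\in\{1,\dots,d\}^k}\ \sum_{i=1}^n\sum_{p<q}t_{j_p}(Z_i)\,t_{j_q}(Z_i),\tag{2.1}$$

and return $\hat g^{(\rm prod)}=\frac1k\sum_pg_{\hat\jmath_p}$. For least squares and $k=s=2$, this is the midpoint of a pair $(g_j,g_l)$ minimizing

$$\sum_{i=1}^n\sqrt{8+[Y_i-g_j(X_i)]^2}\,\sqrt{8+[Y_i-g_l(X_i)]^2}.$$

Since $2tt'=t^2+t'^2-(t-t')^2$, the criterion favours functions that have small losses and differ from each other. This principle comes from $Q$-aggregation [5, 14].

## 3. The main results

**Theorem 1** *Under (A) and (B), there is a constant $C$, depending only on the loss and on $K$, such that for any $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*

$$R(\hat g^{(\rm star)})-R(g^*)\le\frac{9K\log(Cd^{4/3}\varepsilon^{-1})}{n}.$$

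*For least squares with $|Y|\le1$, we have $9K=72$ and may take $C=4$.*

**Theorem 2** *Under (A), for any $k\ge2$, $s\in[1,k]$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*

$$R(\hat g^{(\rm prod)})-R(g^*)\le\frac{k}{k-1}\Big(1+\frac1s\Big)\frac{K\log(2d^s\varepsilon^{-1})}{n}.$$

For least squares and $k=2$, the choices $s=1$ and $s=2$ give $32\log(2d\varepsilon^{-1})/n$ and $24\log(2d^2\varepsilon^{-1})/n$. Neither choice depends on $\varepsilon$.

Let $\Delta_{\rm star}(n,d,\varepsilon)$ be the infimum of the bounds that the star algorithm satisfies with probability at least $1-\varepsilon$, uniformly over $\mathcal X$, the $g_j$ and $P$. Let $\Delta_k(n,d,\varepsilon)$ be the same infimum taken over all $k$-sparse estimators. These may be randomized and may depend on $\varepsilon$ and on the $g_j$. Put $a=\log d$, $L=\log(\varepsilon^{-1})$ and

$$\Phi_k(a,L)=\begin{cases}(\sqrt a+\sqrt L)^2&\text{if }L\le k^2a,\\ (1+1/k)(ka+L)&\text{if }L\ge k^2a.\end{cases}$$

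**Theorem 3** *Assume that (A) holds and is tight. Let $d$ and $\varepsilon\le1/2$ depend on $n\to\infty$, with $a+L\to\infty$ and $a+L=o(n)$.*

*(i) If (B) holds, $d\ge3$ and $a=o(L)$, then $\Delta_{\rm star}\sim9KL/n$.*

*(ii) If $k\ge2$ is fixed and $d>k$, then*

$$\Delta_k\ge[1-o(1)]\,\frac{k}{k-1}\,\frac{K\,\Phi_k(a,L)}{n}.$$

*The two sides are asymptotically equivalent if $L\ge a$, and also if $L=o(a)$.*

In the regime of (i), we have $\Delta_2\sim3KL/n$. The star algorithm thus loses exactly a factor 3 against the best 2-sparse rule.

When $L/a$ tends to a limit in $(0,1)$, Theorems 2 and 3 determine $\Delta_k$ only within a factor 2. We do not claim that the exponent $4/3$ in Theorem 1 is optimal. The lower bounds do not apply to estimators that are not $k$-sparse.

Replacing $\ell$ by $v^2$ leaves both algorithms unchanged and multiplies excess risks by $2/K$. **In Sections 4 to 6 we therefore take $\ell=v^2$ and $K=2$.**

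## 4. An intermediate result for a single segment

We use Bernstein's inequality in the form given in [2, Lemma 3], which is taken from [3].

**Lemma 4** *Let $W,W_1,\dots,W_n$ be i.i.d. and square integrable, with $W\le b$ for some $b\ge0$. For any $\mathcal L>0$, with probability at least $1-e^{-n\mathcal L}$,*

$$\frac1n\sum_iW_i-\mathbb EW\le\sqrt{2\mathcal L\,\mathbb EW^2}+\frac{b\mathcal L}3.$$

For $f:\mathcal X\to[-1,1]$, write $V_f=v[Y,f(X)]$. Let $\|\cdot\|_n$ denote the empirical $L^2$ norm. The next lemma is an offset inequality in the spirit of [15]. Its proof uses the transform $\log(1-w)$, familiar from Catoni's PAC-Bayesian bounds.

**Lemma 5** *Fix $f,g$, $A\in(0,1]$ and $\mathcal L>0$. With probability at least $1-e^{-n\mathcal L}$,*

$$R(f)-R(g)<r(f)-r(g)+A\|V_f-V_g\|_n^2+\frac{2\mathcal L}A.$$

*Proof.* Let $\delta=|V_f-V_g|$ and $w=A(V_f^2-V_g^2)/2$. Since $V_f+V_g\le2-\delta$, we have $|w|\le A\delta(1-\delta/2)$, and so $1-|w|\ge(1-\delta/2)^2$. Hence

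$$-\log(1-w)\le w+\frac{w^2}{2(1-|w|)}\le w+\frac{A^2\delta^2}2.$$

It follows that $\mathbb Ee^{-w-A^2\delta^2/2}\le1-\mathbb Ew\le e^{-\mathbb Ew}$. Independence and Markov's inequality give the result. □

The following theorem takes the place of [2, Theorem 2].

**Theorem 6** *Assume (A) and (B). There is a constant $N$ depending only on the loss, with $N=8$ for least squares, for which the following holds. Fix $g',g'':\mathcal X\to[-1,1]$, $x\in\mathbb R$ and $\mathcal L>0$. With probability at least $1-Ne^{-n\mathcal L}$, every minimizer $\hat g$ of $r$ on $[g',g'']$ such that $R(\hat g)\ge x$ satisfies*

$$x\le R(g')-\tfrac23[r(g')-r(\hat g)]+6\mathcal L.\tag{4.1}$$

*Proof.* Write $f_\alpha=(1-\alpha)g'+\alpha g''$, $\hat g=f_{\hat\alpha}$ and $G=r(g')-r(\hat g)\ge0$. Assume that $R(\hat g)\ge x$. The case $\hat\alpha=0$ is immediate.

*One block.* A *block* is a closed interval $J\subset(0,1]$ with $\max J\le\frac32\min J$. Its *test point* is the least $\alpha\in J$ with $R(f_\alpha)\ge x$, if there is one. This point is deterministic. If $\hat\alpha\in J$, the test point $\alpha$ exists and $\frac23\hat\alpha\le\alpha\le\hat\alpha$.

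Put $G'=r(g')-r(f_\alpha)$ and $S=\|V_{f_\alpha}-V_{g'}\|_n^2$. For $\theta\in(0,1)$,

$$2\theta(G-G')\le r(f_{(1-\theta)\alpha})-r(f_\alpha)\le\theta G'-\theta(1-\theta)S.$$

The first inequality follows from the convexity of $r$ and $\alpha\ge2(\hat\alpha-\alpha)$, or from minimality if $\alpha=\hat\alpha$. The second follows from $0\le V_{f_{(1-\theta)\alpha}}\le(1-\theta)V_{f_\alpha}+\theta V_{g'}$. Dividing by $\theta$ and letting $\theta\to0$ gives

$$-G'+S/3\le-\tfrac23G.$$

Apply Lemma 5 to $(f_\alpha,g')$ with $A=1/3$. Outside an event of probability at most $e^{-n\mathcal L}$, (4.1) then holds whenever $\hat\alpha\in J$.

It remains to show that a bounded number of blocks need this treatment. Let $\delta=(g''-g')(X)/2\in[-1,1]$, $D=\mathbb E\delta^2$ and $\hat D=\|\delta\|_n^2$. By Lemma 4, with probability at least $1-e^{-n\mathcal L}$,

$$D-\hat D\le\sqrt{2D\mathcal L}\le D/2+\mathcal L.\tag{4.2}$$

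*Least squares.* The loss of $f_\alpha$ is $(U-\alpha\delta)^2$, where $U=[Y-g'(X)]/2\in[-1,1]$. Let $\chi$ be the empirical mean of $U\delta$ minus its expectation. With probability at least $1-e^{-n\mathcal L}$, we have $\chi\le\sqrt{2D\mathcal L}+\mathcal L/3$. Setting $y=\hat\alpha\sqrt{D/\mathcal L}$, we get

$$R(\hat g)-R(g')+\tfrac23G=2\hat\alpha\chi+\hat\alpha^2(D-\hat D)-\tfrac13G\le\Big(\frac23+\frac{10\sqrt2}3y-\frac{y^2}3\Big)\mathcal L,$$

where we used $G\ge\hat\alpha^2\hat D$ and the first inequality of (4.2). The right side is at most $6\mathcal L$ unless $y\in[1.2,13]$. Six blocks cover this range, since $1.2\cdot1.5^6>13$. In total we have used eight events.

*General losses.* We may assume $n\mathcal L\ge1$, since we shall have $N\ge3$. For $i\in\mathbb Z$, consider the (possibly empty) blocks

$$J_i=\big\{\alpha\in(0,1]:(4/3)^i\le\alpha\sqrt{1+D/\mathcal L}\le(4/3)^{i+1}\big\},$$

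with test points $\alpha_i$. Apply Lemma 4 to $\ell[Y,g'(X)]-\ell[Y,f_{\alpha_i}(X)]$ at level $(1+|i|)\mathcal L$, and use the Lipschitz property. With probability at least $1-3e^{-n\mathcal L}$, every existing test point satisfies

$$x-R(g')\le r(f_{\alpha_i})-r(g')+C_1(1+|i|)(4/3)^i\mathcal L.\tag{4.3}$$

If $\hat\alpha\in J_i$, convexity gives $r(f_{\alpha_i})-r(g')\le-\frac34G$. Strong convexity and (4.2) give $G\ge C_2[(4/3)^{2i}-3]\mathcal L$. Here $C_1,C_2>0$ depend only on the loss.

There is thus an integer $i_0\ge1$, depending only on the loss, such that the last term of (4.3) is at most $6\mathcal L$ if $i\le-i_0$, and at most $G/12$ if $i\ge i_0$. In both cases (4.1) follows. The remaining $2i_0-1$ blocks are treated one by one, which gives $N=2i_0+3$. □

## 5. An intermediate result for tuples of functions

A union bound over $k$-tuples would give $d^k$ in Theorem 2. To obtain $d^s$, we compare a Poisson process with a Gaussian one. Interpolations of this kind are classical in the study of spin glasses; see for instance [6].

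In this section, let $\beta\in(0,1/2]$, $s\ge1$ and $\gamma=2\beta s/(1+s)$, and define $t_j$ from $\gamma$ as in Section 2. The product rule corresponds to $\beta=(k-1)/(2k)$.

For a tuple $S=(j_1,j_2,\dots)$ of length at least 2, let $\operatorname{Av}$ denote the average over ordered pairs $(p,q)$ of distinct positions. Inside such an average, the subscript $p$ stands for $j_p$. The subscript $*$ refers to $g^*$. Define two functions of $Z$:

$$F_S=\frac\gamma2\operatorname{Av}\big[V_p^2-V_*^2-\beta(V_p-V_q)^2\big],\qquad W_S=\operatorname{Av}\big[(t_*-t_p)t_q\big].$$

Let $m=\max(2,\lceil s\rceil)$ and $\mathcal S=\{1,\dots,d\}^m$.

**Theorem 7** *Let $\Pi$ be a Poisson variable of mean $n$, independent of the i.i.d. sequence $Z_1,Z_2,\dots$. Then*

$$\mathbb E\max_{S\in\mathcal S}\exp\Big(n\,\mathbb EF_S+\sum_{i=1}^{\Pi}W_S(Z_i)\Big)\le d^s.$$

Put $\nu=m/s$, $\rho=\nu-1$ and $u_j=1-t_j$. Since $s\le m\le s+1$, we have $0\le\rho\le1/s\le1$. The proof rests on a deterministic inequality.

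**Lemma 8** *Let $\langle\cdot\rangle$ denote the average under any probability distribution on $\mathcal S$. For every value of $Z$,*

$$\langle F\rangle+\langle e^{\nu W}\rangle^{1/\nu}-1\le\frac\rho2(1+u_*)\Big(\langle\operatorname{Av}u_pu_q\rangle-\langle\operatorname{Av}u_p\rangle^2\Big).\tag{5.1}$$

*Proof.* All the $u_j$ lie in $[0,\zeta]$, where $\zeta=1-(1+s)^{-1/2}\le s/(1+s)\le1/\nu$. For each $S$, set

$$x=\operatorname{Av}u_p,\qquad h=x^2-\operatorname{Av}u_pu_q,\qquad\delta=x-u_*,\qquad W^0=\delta(1-x).$$

Then

$$W=W^0+h,\qquad\operatorname{Av}u_p^2=x^2+(m-1)h,\qquad\operatorname{Av}(u_p-u_q)^2=2mh.$$

In particular, $0\le h\le x^2$ and $mh\le\operatorname{Av}u_p^2\le\zeta x$. Ratios with denominator $x$ are read as 0 when $x=0$.

*Step 1: a bound on $F$.* For two positions, let $\bar V=(V_p+V_q)/2$ and $\bar t=(t_p+t_q)/2$. By convexity, $\bar t^2\ge1-\gamma+\gamma\bar V^2$, that is,

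$$\gamma(\bar t^2-\bar V^2)\ge(1-\gamma)(1-\bar t^2)\ge0.$$

Since $(1-\gamma)/\gamma\ge1/s$, we obtain, when $\bar V>0$,

$$\frac{\bar t^2}{\bar V^2}\ge1+\frac{\bar t^{-2}-1}s\ge1+\frac{u_p+u_q}s.$$

Now $\gamma(V_p-V_q)\bar V=(t_p-t_q)\bar t$. Therefore, in all cases,

$$\gamma^2(V_p-V_q)^2\ge(u_p-u_q)^2\Big(1+\frac{u_p+u_q}s\Big).$$

The Cauchy–Schwarz inequality $x\operatorname{Av}u_p^3\ge(\operatorname{Av}u_p^2)^2$ gives

$$\operatorname{Av}\big[(u_p-u_q)^2(u_p+u_q)\big]=\frac{2m}{m-1}\big(\operatorname{Av}u_p^3-x\operatorname{Av}u_p^2\big)\ge2m\Big(hx+\frac{h^2}x\Big).$$

We also have

$$\frac\gamma2\operatorname{Av}(V_p^2-V_*^2)=-W^0-\frac{\delta^2}2+\frac{m-1}2h.$$

Combine these three displays, using $\frac\beta{2\gamma}=\frac{1+s}{4s}$ and $\frac{(1+s)m}{s^2}\ge\nu^2\ge1$. This yields

$$F\le-W^0-\frac{\delta^2}2-\Big(1+\frac\rho2\Big)h-\frac{\nu^2}2hx-\frac{h^2}{2x}.\tag{5.2}$$

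*Step 2: a bound on the exponential term.* Note that $W^0+u_*=x(1-x+u_*)\ge0$. Hence the function $\theta\mapsto\langle e^{\nu(W^0+\theta h)}\rangle^{1/\nu}$ is at least $e^{-u_*}$ on $[0,1]$. Differentiating it, and using $\nu W^0+\rho u_*=\delta(1-\nu x)+\rho x$, we get

$$\langle e^{\nu W}\rangle^{1/\nu}\le\langle e^{\nu W^0}\rangle^{1/\nu}+\langle hI\rangle,\qquad I=\int_0^1e^{\delta(1-\nu x)+\rho x+\nu\theta h}\,d\theta.\tag{5.3}$$

Expand $y\mapsto y^\nu$ to second order around $\langle e^{W^0}\rangle$. On $[e^{-u_*},\infty)$, its second derivative is at most $\nu\rho e^{(1-\rho)u_*}$. Together with the concavity of $y\mapsto y^{1/\nu}$, this gives

$$\langle e^{\nu W^0}\rangle^{1/\nu}\le\langle e^{W^0}\rangle+\frac\rho2e^{u_*}\operatorname{Var}(e^{W^0}),$$

where variances are taken under $\langle\cdot\rangle$.

For $x\in[0,1]$, the number $w=1+u_*-2x$ satisfies $|w|\le1+u_*$, and

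$$e^{u_*}\Big(\frac{d}{dx}e^{(x-u_*)(1-x)}\Big)^2=w^2e^{(1+u_*^2-w^2)/2}.$$

This is at most $1+u_*$. Indeed, if $1+u_*\le\sqrt2$, its maximum is $(1+u_*)^2e^{-u_*}\le1+u_*$. Otherwise it is at most $2e^{(u_*^2-1)/2}$. The latter is convex in $u_*$, and is at most $1+u_*$ both at $u_*=\sqrt2-1$ (by the first case) and at $u_*=1$. Consequently,

$$\langle e^{\nu W^0}\rangle^{1/\nu}\le\langle e^{W^0}\rangle+\frac\rho2(1+u_*)\operatorname{Var}(x).\tag{5.4}$$

*Step 3: combining the bounds.* We have $\operatorname{Var}(x)=\langle h\rangle+\langle\operatorname{Av}u_pu_q\rangle-\langle x\rangle^2$. By (5.2)–(5.4), it is enough to prove, for each $S$, that

$$\Big[e^{W^0}-1-W^0-\frac{\delta^2}2-\frac{h^2}{2x}\Big]+h\Big[I-1+\frac\rho2u_*-\frac{\nu^2}2x\Big]\le0.$$

As $W^0\le x$, we have $e^{W^0}-1-W^0\le\frac12(W^0)^2e^x\le\frac12\delta^2(1-x)$. The first bracket is thus at most $-\frac{x\delta^2}2-\frac{h^2}{2x}\le-|\delta|h$. It remains to show that

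$$I-1+\frac\rho2(x-\delta)-|\delta|\le\frac{\nu^2}2x.\tag{5.5}$$

Fix $x$ and $h$, and regard the left side as a function of $\delta\le x$. It is nondecreasing for $\delta\le0$. For $0\le\delta\le x$, the exponent in $I$ is at most $\nu x$, so the derivative is at most $(1-\nu x)e^{\nu x}-1\le0$. We may therefore take $\delta=0$.

The exponent is then at most $\rho x+\theta\zeta x/s\le(\zeta+\zeta^2)/s$. With $y=(1+s)^{-1/2}\le1/\sqrt2$, we have

$$\frac\zeta s=\frac{y^2}{1+y}<0.293,\qquad\frac{\zeta^2}s=y(1-y)\frac y{1+y}\le\frac{\sqrt2-1}4<0.104.$$

Since $e^w-1\le\frac54w$ on $[0,0.4]$, the left side of (5.5) is at most

$$\tfrac54(\rho+0.15)x+\tfrac\rho2x=\big(\tfrac74\rho+\tfrac3{16}\big)x.$$

Finally, $\frac{\nu^2}2-\frac74\rho-\frac3{16}=\frac12(\rho-\frac34)^2+\frac1{32}>0$. □

*Proof of Theorem 7.* For $w\in\mathbb R^{\mathcal S}$, let $\Psi(w)=(\sum_Se^{\nu w_S})^{1/\nu}$. Then $\Psi(w)\ge\max_Se^{w_S}$ and $\Psi(0)=d^s$. Let $\omega$ be the distribution on $\mathcal S$ proportional to $e^{\nu w_S}$, with average $\langle\cdot\rangle$. Let $\pi$ be the mean of its $m$ marginals. We have

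$$\Psi(w+w')=\Psi(w)\langle e^{\nu w'}\rangle^{1/\nu},\qquad\partial_S\Psi=\Psi\omega_S,\qquad\partial_S\partial_{S'}\Psi=\Psi\,(\nu\omega_S\mathbf 1_{S=S'}-\rho\,\omega_S\omega_{S'}).$$

Introduce the positive semidefinite matrix $\Gamma_{jl}=\mathbb E[(1+u_*)u_ju_l]$. Put $U_S=\operatorname{Av}\Gamma_{j_pj_q}$ and $\mathcal C(w)=\langle U\rangle-\pi^\top\Gamma\pi$.

Let $(\Pi_\tau)$ be a Poisson process of rate 1 and $(B_\tau)$ a Brownian motion in $\mathbb R^d$ with covariance $\tau\Gamma$, independent of each other and of the $Z_i$. Define

$$A_\tau(S)=\tau\,\mathbb EF_S+\sum_{i\le\Pi_\tau}W_S(Z_i),$$

$$G_\tau(S)=\frac1m\sum_{p=1}^mB_\tau(j_p)-\tau\Big(\frac\nu{2m^2}\sum_{p,q=1}^m\Gamma_{j_pj_q}-\frac\rho2U_S\Big).$$

Let $\mathcal A$ and $\mathcal G$ be their generators. The formulas for the derivatives of $\Psi$ give $\mathcal G\Psi=\frac\rho2\Psi\mathcal C$. Integrating (5.1) over $Z$ gives

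$$\mathcal A\Psi=\Psi\cdot\mathbb E\big[\langle F\rangle+\langle e^{\nu W}\rangle^{1/\nu}-1\big]\le\mathcal G\Psi.$$

The jumps of $A$ are bounded, and $\Psi$ and its first two derivatives grow at most exponentially. Dynkin's formula thus applies:

$$\frac d{d\tau}\mathbb E\Psi(A_\tau+G_{n-\tau})=\mathbb E(\mathcal A\Psi-\mathcal G\Psi)(A_\tau+G_{n-\tau})\le0.$$

Hence $\mathbb E\Psi(A_n)\le\mathbb E\Psi(G_n)$.

Next we show that $\mathcal C(G_\tau)\le0$. At $w=G_\tau$, we have

$$\log\omega_S=\sum_p\varphi(j_p)-bU_S,\qquad b=\frac{\nu\tau}2\Big(1-\frac1s\Big)\ge0,$$

for some function $\varphi$. If $b=0$, then $\omega=\pi^{\otimes m}$ and $\mathcal C=0$. If $b>0$, the distributions $\omega$ and $\pi^{\otimes m}$ have the same marginals by symmetry, so that

$$0\le\sum_S(\omega_S-\pi^{\otimes m}_S)(\log\omega_S-\log\pi_S^{\otimes m})=-b\,\mathcal C.$$

Thus $\mathbb E\Psi(G_\tau)$ is nonincreasing in $\tau$, and $\mathbb E\Psi(A_n)\le\Psi(0)=d^s$. □

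## 6. Proofs of the main results

### 6.1. Proof of Theorem 1

Let

$$\mathcal L_1=\frac{\log(2d/\varepsilon)}n,\qquad\mathcal L_2=\frac{\log(2Nd^2/\varepsilon)}n,\qquad x=R(g^*)+12\mathcal L_1+6\mathcal L_2.$$

Apply Lemma 5 with $A=1/6$ and level $\mathcal L_1$ to every pair $(g_j,g^*)$. Apply Theorem 6 with this $x$ and level $\mathcal L_2$ to every ordered pair $(g_j,g_l)$. All the conclusions hold together with probability at least $1-\varepsilon$.

Write $g'=\hat g^{(\rm erm)}$, $G=r(g')-r(\hat g^{(\rm star)})$ and $b=r(g^*)-r(g')\ge0$. The midpoint of $g'$ and $g^*$ belongs to the star. By convexity of $v$,

$$-G\le r\Big(\frac{g'+g^*}2\Big)-r(g')\le\frac b2-\frac14\|V_{g'}-V_*\|_n^2.$$

Lemma 5 therefore gives

$$R(g')-R(g^*)<-b+\frac{4G+2b}6+12\mathcal L_1\le\frac23G+12\mathcal L_1.$$

If $R(\hat g^{(\rm star)})\ge x$, inserting this into (4.1) yields $x<x$. Hence

$$R(\hat g^{(\rm star)})-R(g^*)<12\mathcal L_1+6\mathcal L_2=\frac{18}n\log\big[(8N)^{1/3}d^{4/3}\varepsilon^{-1}\big].$$

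This is the claim for $K=2$. For least squares, $(8N)^{1/3}=4$. □

### 6.2. Proof of Theorem 2

Take $\beta=(k-1)/(2k)$, and write $\bar F_T=\mathbb EF_T$ for a fixed tuple $T$. For a $k$-tuple,

$$\Big(\frac1k\sum_pV_p\Big)^2=\operatorname{Av}\big[V_p^2-\beta(V_p-V_q)^2\big].$$

Convexity of $v$ then gives $\frac\gamma2[R(\hat g^{(\rm prod)})-R(g^*)]\le\bar F_{\hat T}$.

Replacing one entry of $\hat T$ by the index of $g^*$ cannot decrease the criterion (2.1). Summing over the $k$ entries, we obtain

$$\sum_{i=1}^nW_{\hat T}(Z_i)\ge0.\tag{6.1}$$

Fix $l\in\{0,\dots,n\}$, and let $\mathcal I$ be a uniform $l$-element subset of $\{1,\dots,n\}$, independent of the sample. Since $m\le k$, the quantities $\bar F_{\hat T}$ and $W_{\hat T}$ are the averages of $\bar F_S$ and $W_S$ over the subtuples $S$ of $\hat T$ of length $m$. Hence

$$\mathbb E\max_{S\in\mathcal S}e^{n\bar F_S+\sum_{i\le l}W_S(Z_i)}\ge\mathbb E\,e^{n\bar F_{\hat T}+\sum_{i\in\mathcal I}W_{\hat T}(Z_i)}\ge\mathbb E\,e^{n\bar F_{\hat T}}.$$

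The last step uses Jensen's inequality over $\mathcal I$ and (6.1).

A Poisson variable of integer mean $n$ is at most $n$ with probability at least $1/2$ [16]. Theorem 7 thus gives

$$\mathbb E\exp\Big\{\frac{\gamma n}2\big[R(\hat g^{(\rm prod)})-R(g^*)\big]\Big\}\le2d^s.$$

Markov's inequality completes the proof. □

### 6.3. Proof of the lower bounds of Theorem 3

Choose $y_0\in\mathcal Y$ and $y_0'\in(-1,1)$ such that $\ell'=\ell'_{y_0}(y_0')\ne0$ and $\ell''=\ell''_{y_0}(y_0')>0$. By tightness, $K_0=\ell'^2/\ell''$ can be taken arbitrarily close to $K$. It thus suffices to prove the bounds with $K_0$ in place of $K$.

Let $Y=y_0$ almost surely, and encode the prediction $y_0'-w\ell'/\ell''$ by $w$. As $w\to0$, its loss is

$$\ell_0+\frac{K_0}2(w^2-2w)+o(w^2),\qquad\ell_0=\ell(y_0,y_0').\tag{6.2}$$

We use the moderate deviation principle [7, Theorem 3.7.1]: if $\xi$ is a sum of $n$ independent uniform signs divided by $\sqrt n$, and if $x\to\infty$ with $x=o(\sqrt n)$, then

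$$\mathbb P(\xi\ge x)=e^{-[1+o(1)]x^2/2}.\tag{6.3}$$

**The star algorithm.** Let $X$ be a uniform sign, $\mu=\sqrt{2L/n}$ and $\chi=\sum_iX_i/(n\mu)$. By (6.2), the function $w=\mu\sigma X-\mu^2b/2$ has empirical risk

$$\ell_0+\tfrac{K_0}2\mu^2[\sigma^2+b-2\sigma\chi+o(1)],$$

uniformly over bounded $(\sigma,b)$. Its risk is given by the same formula with $\chi=0$.

Put $\varphi=\sigma^2+b-2\sigma$, and fix a small $\eta>0$. Define $g_1,g_2,g_3$ by

$$(\sigma,\varphi)=(0,0),\qquad(6,-\eta),\qquad(12+\eta,0),$$

and let any further $g_j$ equal $g_1$. The vertex $g_2$ has the smallest $\varphi$. Along the segments from $g_2$ to $g_1$ and to $g_3$,

$$\varphi=-\eta(1-\alpha)-\alpha(1-\alpha)\lambda^2,$$

with $\lambda=6$ and $\lambda=6+\eta$, respectively. So $\varphi$ has a unique minimizer on their union, and it lies on the second segment. As $\eta\to0$, this minimizer satisfies $\sigma\to9$ and $\varphi\to-9$, hence $\sigma^2+b\to9$.

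By compactness, there is $\eta'\in(0,1)$ with the following property. If $|\chi-1|\le\eta'$ and $n$ is large, then $\hat g^{(\rm erm)}=g_2$ and the parameters of $\hat g^{(\rm star)}$ are within $\eta$ of this minimizer. In that case,

$$R(\hat g^{(\rm star)})-R(g_1)\ge[9-O(\eta)]\frac{K_0L}n.$$

By (6.3), the event $|\chi-1|\le\eta'$ has probability $e^{-[(1-\eta')^2+o(1)]L}>\varepsilon$. Letting $\eta\to0$ proves the lower bound in (i).

**Sparse estimators.** Let $X\in\{-1,1\}^d$ have independent coordinates $X^j$, and let $g_j$ be encoded by $w=\mu X^j$. We draw $P$ at random as follows:

- one uniformly chosen coordinate $J$ has mean $\lambda_1/\sqrt n$;
- each other coordinate is, independently, *bad* with probability $1/2$, and then has mean $-\lambda_2/\sqrt n$;
- the remaining coordinates have mean 0.

Here $\lambda_1>0$ and $\lambda_2\ge0$ are $O(\sqrt H)$, where $H=a+L$. Take

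$$\mu=\frac{k(\lambda_1+\lambda_2)}{(k-1)\sqrt n}\to0.$$

Let $\hat S$ be the support of the weight vector $\theta$ of a $k$-sparse estimator. If every coordinate in $\hat S$ has mean $-\lambda_2/\sqrt n$, then $\mathbb E(\sum_j\theta_jX^j)^2\ge\sum_j\theta_j^2\ge1/k$. By (6.2),

$$R(\hat g)-R(g_J)\ge\frac{K_0}2\Big[2\mu\frac{\lambda_1+\lambda_2}{\sqrt n}-\frac{k-1}k\mu^2-o(\mu^2)\Big]\sim\frac{kK_0}{k-1}\,\frac{(\lambda_1+\lambda_2)^2}{2n}.\tag{6.4}$$

It suffices to show that this event has probability greater than $\varepsilon$ on average over $P$. By conditioning, we may assume that the estimator is deterministic.

Let $\xi_j=\sum_iX_i^j/\sqrt n$. The likelihood ratio of mean $\lambda/\sqrt n$ against mean 0, for one coordinate, is a monotone function $\Lambda_\lambda(\xi_j)$. For $\lambda,\xi=O(\sqrt H)$,

$$\log\Lambda_\lambda(\xi)=\sqrt n\,\xi\operatorname{artanh}\frac\lambda{\sqrt n}+\frac n2\log\Big(1-\frac{\lambda^2}n\Big)=\lambda\xi-\frac{\lambda^2}2+o(H).$$

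Put $t=\sqrt{2a}$. After passing to a subsequence, one of two cases occurs.

*First case: $L=o(a)$.* Take $\lambda_1=(1-\eta)t$ and $\lambda_2=0$, where $\eta\in(0,1)$. A change of measure gives

$$\mathbb P(J\in\hat S)\le\mathbb P(\xi_J>\lambda_1+a^{1/4})+\frac kd\Lambda_{\lambda_1}(\lambda_1+a^{1/4})\to0.$$

So (6.4) holds with probability tending to 1. Let $\eta\to0$.

*Second case: $L/H$ is bounded away from 0.* Let $L_1,L_2\ge0$ satisfy $L_1+kL_2=(1-\eta)L$. Take

$$\lambda_1=t+\sqrt{2L_1},\qquad\lambda_2=\sqrt{t^2+2L_2}-t.$$

Let $\mathbb Q$ be the law of the data when there is no special coordinate and each coordinate is bad with probability $1/2$.

Under $\mathbb Q$, the $\xi_j$ are independent. Applying (6.3) at $t+H^{1/4}$ gives $\mathbb Q(\xi_j\ge t)\ge d^{-1}e^{-o(H)}$. Consider $k+1$ disjoint groups of $\lfloor d/(k+1)\rfloor$ coordinates. With probability at least $\varrho=e^{-o(H)}$, each group contains a $j$ with $\xi_j\ge t$.

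Put $t'=\sqrt{2\log(2d/\varrho)}=t+o(\sqrt H)$. Hoeffding's inequality gives $\mathbb Q(\max_j\xi_j>t')\le\varrho/2$. Thus, with $\mathbb Q$-probability at least $\varrho/2$, all the $\xi_j$ are at most $t'$ and some $j\notin\hat S$ has $\xi_j\ge t$.

By Bayes' formula, the probability that $\hat S$ contains only bad coordinates equals

$$\frac1d\,\mathbb E_{\mathbb Q}\sum_{j\notin\hat S}\frac{2\Lambda_{\lambda_1}(\xi_j)}{1+\Lambda_{-\lambda_2}(\xi_j)}\prod_{l\in\hat S}\frac{\Lambda_{-\lambda_2}(\xi_l)}{1+\Lambda_{-\lambda_2}(\xi_l)}.$$

Since $\Lambda_{-\lambda_2}$ is nonincreasing, and at most 1 on $[0,\infty)$, this is at least

$$\frac\varrho{2d}\,\Lambda_{\lambda_1}(t)\Big[\frac{\Lambda_{-\lambda_2}(t')}2\Big]^k=e^{-L_1-kL_2-o(H)}>\varepsilon.$$

Finally, $(\lambda_1+\lambda_2)^2/2=(\sqrt{L_1}+\sqrt{a+L_2})^2$. Take $(L_1,L_2)$ equal to $1-\eta$ times

$$(L,0)\quad\text{if }L\le k^2a,\qquad\Big(\frac{k(L+ka)}{k+1},\ \frac{L-k^2a}{k(k+1)}\Big)\quad\text{otherwise}.$$

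Then $(\lambda_1+\lambda_2)^2/2\ge(1-\eta)\Phi_k(a,L)$. Letting $\eta\to0$ in (6.4) proves the lower bound in (ii). □

### 6.4. Proof of the upper bounds of Theorem 3

Theorem 1 gives the upper bound in (i). When $L\ge a$, Theorem 2 with $s=\min(k,\sqrt{L/a})$ gives the one in (ii).

Assume now that $L=o(a)$. We combine the preselection idea of Lecué and Mendelson [13], the progressive mixture rule [4], and Maurey's random sampling argument.

Fix $\eta\in(0,1/4)$. Split the sample into three parts of sizes $\lceil\eta n\rceil$, $n_1$ and $\lceil\eta n\rceil$. Put $\mathcal L=a/n$ and $L'=\log(4/\varepsilon)=o(a)$. Constants below may depend on $\eta$ and $k$. For a weight vector $\theta$, write $V_\theta=\sum_j\theta_jV_j$. By convexity, $R(\sum_j\theta_jg_j)\le\mathbb EV_\theta^2$.

*First part: preselection.* Let $D_{jl}=\mathbb E(V_j-V_l)^2$. Compute its empirical version $\hat D_{jl}$, and $r$, on the first part. By Lemmas 4 and 5, there is $C$ such that, with probability at least $1-\varepsilon/4$, for all $j,l$,

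$$|R(g_j)-R(g_l)-r(g_j)+r(g_l)|\le\hat D_{jl}/40+C\mathcal L,$$

$$\hat D_{jl}\le2D_{jl}+C\mathcal L,\qquad D_{jl}\le2\hat D_{jl}+C\mathcal L.$$

Let $\mathcal F$ be the set of $j$ such that $r(g_j)\le r(g_l)+\hat D_{jl}/40+C\mathcal L$ for all $l$. Put $\hat D=\max_{j,l\in\mathcal F}\hat D_{jl}$. Then $\mathcal F$ contains the index of $g^*$, and $R(g_j)-R(g^*)\le\hat D/20+2C\mathcal L$ for all $j\in\mathcal F$.

If $\hat D\ge30C\mathcal L$, return the midpoint of a pair attaining $\hat D$. Its excess risk is at most

$$\hat D/20+2C\mathcal L-(\hat D-C\mathcal L)/8\le0.$$

Otherwise $D_{jl}\le61C\mathcal L$ on $\mathcal F$, and every $\theta$ supported on $\mathcal F$ satisfies

$$\mathbb E(V_\theta-V_*)^2\le61C\mathcal L,\qquad\mathbb EV_\theta^2\ge R(g^*)-61C\mathcal L.\tag{6.5}$$

*Second part: exponential weights.* Let $\beta=(k-1)/(2k)$. Any random variable $V\in[0,1]$ with mean $\mu$ and variance $\sigma^2$ satisfies

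$$\mu^2+\sigma^2/k\le-\beta^{-1}\log\mathbb Ee^{-\beta V^2}.\tag{6.6}$$

To see this, let $\psi(y)=e^{\beta(\mu^2-y^2)}$ and $b=1-\mu^2$. At $y=\mu+\tau(V-\mu)$ with $\tau\in[0,1]$, we have $y^2\le\mu^2+\tau b$. Hence

$$-\frac{\psi''(y)}{2\beta}=(1-2\beta y^2)\psi(y)\ge\Big[\frac1k+2\beta b(1-\tau)\Big](1-\beta b\tau)\ge\frac1k+\beta b(2-3\tau).$$

Since $\int_0^1(1-\tau)(2-3\tau)\,d\tau>0$, Taylor's formula gives $\mathbb E\psi(V)\le1-\beta\sigma^2/k$. This implies (6.6).

Number the observations of the second part from 1 to $n_1$. Let $\pi_i$ be the distribution on $\mathcal F$ with $\pi_i(j)\propto\exp[-\beta\sum_{l<i}V_j(Z_l)^2]$. Let $\theta^{(i)}$ be the empirical distribution of $k$ independent draws from $\pi_i$, and let $\phi_i(Z)$ be the mean of $V_{\theta^{(i)}}(Z)^2$ over these draws. Then $\phi_i(Z)$ is the left side of (6.6) for $V=V_j(Z)$, $j\sim\pi_i$. Telescoping gives

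$$\sum_{i=1}^{n_1}[\phi_i(Z_i)-V_*(Z_i)^2]\le a/\beta.$$

The summands are bounded by 1, and by (6.5) their conditional second moments are $O(\mathcal L)$. Freedman's inequality [8] states that a martingale started at 0, with increments bounded by 2 and total conditional variance at most $\Sigma$, ends above $\sqrt{2\Sigma L'}+4L'/3$ with probability at most $e^{-L'}$. Here $\Sigma=O(a)$. So, with probability at least $1-\varepsilon/4$,

$$\frac1{n_1}\sum_{i=1}^{n_1}\int\phi_i\,dP-R(g^*)\le x,\qquad\text{where }x=\frac{a/\beta+o(a)}{n_1}.$$

*Third part: selection.* Draw $M$ independent candidates $\theta^{(i)}$, each time with $i$ uniform in $\{1,\dots,n_1\}$. By (6.5) and Markov's inequality, each candidate satisfies $\mathbb EV_\theta^2-R(g^*)\le x+\eta\mathcal L$ with probability at least a constant $c_0>0$. With $M=\lceil L'/c_0\rceil$, at least one of them does so with probability at least $1-\varepsilon/4$.

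Return the candidate minimizing the empirical mean of $V_\theta^2$ on the third part. Apply Lemma 4 to $\pm(V_\theta^2-V_*^2)$, using (6.5) and a union bound. With probability at least $1-\varepsilon/4$, this selection costs

$$O\Big(\frac{\sqrt{a\log(8M/\varepsilon)}+\log(8M/\varepsilon)}n\Big)=o(\mathcal L).$$

The resulting estimator is $k$-sparse. With probability at least $1-\varepsilon$, its excess risk is at most

$$\Big[\frac{2k}{(k-1)(1-2\eta)}+\eta+o(1)\Big]\frac an.$$

Since $K=2$ and $\Phi_k(a,L)\sim a$, letting $\eta\to0$ completes the proof. □

## 7. Extensions

**Local search.** For $k=2$, exact minimization of (2.1) takes $O(nd^2)$ operations, while the star algorithm examines only $d$ segments. Exact minimization is not needed, however. Start from any tuple, and change one entry as long as this lowers the criterion by more than $k-1$. The criterion lies in $[0,nk(k-1)/2]$, so the search stops after at most $nk/2$ changes. At that point, (6.1) holds with $-1$ on the right side. The proof in Section 6.2 then gives Theorem 2 with $2e\,d^s$ in place of $2d^s$.

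**Unrestricted convex combinations.** Take any $s\ge1$, $\beta=1/2$ and $\gamma=s/(1+s)$. Let $\hat\theta$ minimize the convex quadratic function

$$\theta\mapsto\sum_{i=1}^n\Big[\sum_j\theta_jt_j(Z_i)\Big]^2$$

over the simplex, and put $\hat g=\sum_j\hat\theta_jg_j$.

Let $S$ consist of $m$ independent draws from $\hat\theta$. By the first order condition, the mean of $\sum_iW_S(Z_i)$ is nonnegative. By convexity of $v$, the mean of $\bar F_S$ is at least $\gamma[R(\hat g)-R(g^*)]/K$. The argument of Section 6.2 therefore applies, with these draws in place of subtuples. Under (A), with probability at least $1-\varepsilon$,

$$R(\hat g)-R(g^*)\le\Big(1+\frac1s\Big)\frac{K\log(2d^s\varepsilon^{-1})}n.$$

For least squares and $s=1$, the bound is $16\log(2d\varepsilon^{-1})/n$. This is smaller than the bound of [10] for every $d$ and every $\varepsilon\le1/2$.
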